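# The Exact Mixing Time of Adaptive Metropolis on High-Dimensional Gaussian Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the mixing time of the Adaptive Metropolis (AM) algorithm on high-dimensional Gaussian targets, including its leading constant. We first analyze the warm-up phase. Without any lower bound imposed on its covariance estimate, AM finds an efficient proposal in $\tilde O(d^2)$ steps, with polylogarithmic dependence on the condition number. We then show that continued adaptation biases the chain for much longer. For a target $N(\mu,\Sigma)$, the $n$-th iterate is close in total variation to $N(\mu,\Sigma/(1+d^2/(hn)))$, where $h$ is the speed constant of optimal scaling theory. The mixing time is therefore asymptotic to an explicit multiple of $d^{5/2}$, independent of the condition number. With the standard tuning and tolerance $1/4$, the multiple is about $0.84$. Stopping the adaptation after warm-up is faster by a factor of $\sqrt d$, up to logarithms.

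## 1 Introduction

The Adaptive Metropolis algorithm (Haario et al., 2001) is the prototype of a sampler that learns its own preconditioner. It is a random-walk Metropolis method whose proposal covariance is a multiple of the empirical covariance of its past. It needs no gradients, it is affine invariant, and it is widely used in Bayesian inference.

The theory of AM is mostly asymptotic in the number of iterations, with the dimension $d$ fixed (see Table 1). It does not say how long the algorithm must run in high dimension. This question is open even for Gaussian targets, which are the standard benchmark and the source of the default tuning. In the Gaussian experiments of Roberts & Rosenthal (2009), with $d=100$ and $d=200$, adaptation takes hundreds of thousands to millions of steps. A related question is whether continuing to adapt costs anything once a good proposal has been found.

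In this paper, we answer both questions for Gaussian targets. Let the proposal covariance be $\ell^2/d$ times the empirical covariance. Let $\Phi$ be the standard normal distribution function, and put $h=2\ell^2\Phi(-\ell/2)$. We prove that, as $d\to\infty$,

$$t_{\rm mix}(\varepsilon)=(1+o(1))\,\frac{d^{5/2}}{\sqrt8\,h\,\Phi^{-1}\big(\tfrac{1+\varepsilon}{2}\big)} .$$

A natural guess would be $d^2$, since a covariance estimate needs about $d$ independent samples and each costs about $d$ steps. The additional factor $\sqrt d$ comes from the dependence between the proposal and the current state.

### 1.1 Related work

#### 1.1.1 Stability of Adaptive Samplers

**Ergodicity:** Haario et al. (2001) proved a strong law of large numbers for compactly supported targets, after adding a multiple of the identity to the covariance estimate. Andrieu & Moulines (2006) treated unbounded supports using reprojections, and Saksman & Vihola (2010) removed the reprojections. Roberts & Rosenthal (2007) gave general conditions for ergodicity by coupling an adaptive chain to a frozen one.

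**Unconstrained adaptation:** Adding a multiple of the identity destroys affine invariance. Vihola (2011) studied AM without it. He proved that the covariance does not collapse for flat targets and for a class of one-dimensional targets, and he obtained a strong law for the one-dimensional Laplace distribution. We analyze this unconstrained algorithm.

#### 1.1.2 Dependence on the Dimension

For non-adaptive random-walk Metropolis, Roberts et al. (1997) derived a diffusion limit with speed $h$, which is maximized at $\ell\approx2.38$. Andrieu et al. (2024) proved mixing in $\tilde O(\kappa d)$ steps for strongly log-concave targets with condition number $\kappa$. Hird et al. (2026) bounded the cost of learning and then applying a preconditioner, for chains that contract in Wasserstein distance. Chimisov et al. (2018) proposed adapting increasingly rarely.

| Work | Setting | Adaptation | Result |
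|---|---|---|---|
| Haario et al. (2001) | compact support | continual, with covariance floor | strong law |
| Saksman & Vihola (2010) | light tails | continual, with covariance floor | strong law |
| Vihola (2011) | Laplace, $d=1$ | continual, unconstrained | strong law |
| Andrieu et al. (2024) | strongly log-concave | none | $\tilde O(\kappa d)$ steps |
| Hird et al. (2026) | contracting chains | learn, then apply | cost upper bounds |
| This paper | Gaussian | continual, unconstrained | $t_{\rm mix}\sim \mathrm{const}\cdot d^{5/2}$ |

*Table 1: Guarantees for AM and related samplers.*

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. The law of $X$ is $\mathcal L(X)$. We use the recursion of Andrieu & Moulines (2006) and Vihola (2011) with weights $1/n$.

**Algorithm 1 (Adaptive Metropolis).** Fix $\theta=\ell^2/d$, a point $X_1=M_1=x_1$ and a matrix $S_1\succ0$. For $n=1,2,\dots$:

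1. Draw $\eta_n\sim N(0,\theta S_n)$.
2. With probability $\min\{1,\pi(X_n+\eta_n)/\pi(X_n)\}$, set $X_{n+1}=X_n+\eta_n$. Otherwise set $X_{n+1}=X_n$.
3. With $Z_{n+1}=X_{n+1}-M_n$, set
$$M_{n+1}=M_n+\frac{Z_{n+1}}{n+1},\qquad S_{n+1}=S_n+\frac{Z_{n+1}Z_{n+1}^\top-S_n}{n+1}.$$

The distance of an adaptive chain from its target need not decrease with time. We therefore fix a horizon $N\ge d^3$ and define

$$t_{\rm mix}(\varepsilon)=\min\{m:\ \|\mathcal L(X_n)-\pi\|_{TV}\le\varepsilon\ \text{ for all } m\le n\le N\}.$$

### 2.1 Technical Assumptions

Throughout, $\ell>0$ and $B\ge1$ are fixed.

**Assumption 1 (Target).** The target is $\pi=N(\mu,\Sigma)$ with $\Sigma\succ0$.

**Assumption 2 (Initialization).** For some $\kappa\ge1$,
$$(x_1-\mu)^\top\Sigma^{-1}(x_1-\mu)\le Bd,\qquad \operatorname{tr}(\Sigma^{-1}S_1)\le Bd,\qquad S_1\succeq\Sigma/\kappa .$$

For example, $x_1$ may be the mode or a typical sample. If $S_1=\lambda_{\min}(\Sigma)I$, then $\kappa$ is the condition number of $\Sigma$.

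**Assumption 3 (High dimension).** We have $d\ge d_0(\ell,B)$, and a number $\Lambda$ satisfies $\log^2(d\kappa N)\le\Lambda\le d^{c_0}$, where $c_0>0$ is a small absolute constant.

Both $\kappa$ and $N$ may thus be exponentially large in a power of $d$. The number $\Lambda$ is used only in the analysis. We have not optimized $d_0$, $c_0$ or the powers of $\Lambda$.

### 2.2 Challenges and Insights

**Challenge 1: no a priori bounds.** The standard drift conditions need a lower bound on $S_n$. Proving such a bound needs a constant acceptance rate, which in turn needs an upper bound on $S_n$.

*Insight 1: self-normalization.* The current displacement $Z_n$ is itself a summand of $S_n$. This keeps $Z_n^\top S_n^{-1}Z_n$ small and gives the chain a restoring force, however degenerate $S_n$ is.

**Challenge 2: adaptation is fast during warm-up.** When $n$ is near $d^2$, the proposal changes too quickly for the usual coupling with a frozen chain.

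*Insight 2: the feedback is linear.* Along an eigenvector of $S_n$, the drift caused by recent adaptation is a small linear function of the recent displacements along that eigenvector. Such a drift cannot keep these displacements small.

**Challenge 3: dependence between proposal and state.** When $n$ is near $d^{5/2}$, the error from freezing the proposal is the quantity that we want to compute. An upper bound on it is not enough.

*Insight 3: adaptation lowers the temperature.* Given the current state $x$, the recent past stretches the proposal along $x$ on average. The resulting proposal is not symmetric. To first order, its missing Hastings correction is a small power of the target ratio.

## 3 Analysis of the Warm-up Phase

We begin with the time that AM needs to find a good proposal.

**Theorem 1 (Informal).** *Let Assumptions 1–3 hold. With high probability, $\operatorname{tr}(\Sigma^{-1}S_n)=O(d)$ for all $n\le N$, and $S_n\succeq\Sigma/(3\Lambda)$ for all $\Lambda^{16}d^2\le n\le N$.*

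The formal statement and proof are in Appendix C.

*Proof sketch.* By affine invariance, take $\pi=N(0,I)$.

**Stage I: the state.** The Sherman–Morrison formula gives $Z_n^\top(nS_n)^{-1}Z_n$ a negative quadratic drift. Cauchy–Schwarz then shows that the proposal has a large radial component whenever $|X_n|^2$ is well above its running average. Such a proposal pulls the chain inward.

**Stage II: the trace.** A constant acceptance rate requires a trace bound with no logarithmic loss. If the running average of $|X_n|^2$ reached a large multiple of $d$, a log-determinant argument would produce too many steps with strong inward drift.

**Stage III: the smallest eigenvalue.** Along an eigenvector with a small eigenvalue, the chain spreads at least as fast as a random walk, up to a constant. This makes $\operatorname{tr}S_n^{-p}$ contract for $p\approx\Lambda$. ∎

**Corollary 1.** *If adaptation is stopped at time $\lceil\Lambda^{16}d^2\rceil$, then $\lceil\Lambda^8d\rceil$ further steps give total variation error at most $e^{-c\Lambda}$, where $c=c(\ell,B)>0$.*

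## 4 Analysis of the Mixing Time

We now let the adaptation continue. Write $\pi_\delta=N(\mu,\Sigma/(1+\delta))$ and $\delta_n=d^2/(hn)$.

**Theorem 2 (Informal).** *Let Assumptions 1–3 hold. For $d^{5/2}/\Lambda\le n\le N$, the law of $X_n$ is within $o(\min\{1,d^{5/2}/n\})$ of $\pi_{\delta_n}$ in total variation.*

**Corollary 2.** *As $d\to\infty$, uniformly over $d^{5/2}/\Lambda\le n\le N$,*
$$\|\mathcal L(X_n)-\pi\|_{TV}=(1+o(1))\Big[2\Phi\Big(\frac{d^{5/2}}{\sqrt8\,hn}\Big)-1\Big].$$
*Consequently, for each fixed $\varepsilon\in(0,1)$,*
$$t_{\rm mix}(\varepsilon)=(1+o(1))\,\frac{d^{5/2}}{\sqrt8\,h\,\Phi^{-1}\big(\tfrac{1+\varepsilon}{2}\big)}.$$

The classical choice $\ell\approx2.38$ maximizes $h$, so it also minimizes this constant. It gives $h\approx1.33$ and $t_{\rm mix}(1/4)\approx0.84\,d^{5/2}$. The formal statement and proof are in Appendix E.

*Proof sketch.* Again take $\pi=N(0,I)$.

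**Stage I: the learned moments.** A change of measure to a frozen chain shows that $M_n$ is small and that $\|S_n-I\|_1$ is at most about $d^{3/4}$.

**Stage II: the average proposal.** Looking back $i$ steps from a state $x$, one sees $\rho^ix$ plus diffuse noise, where $\rho=1-h/(2d)$. The recent past therefore adds about $n^{-1}\sum_i\rho^{2i}xx^\top\approx(\delta_n/d)\,xx^\top$ to the conditional mean of the covariance estimate.

**Stage III: a reversible reference chain.** Averaging the transition kernel over the past gives a Markov chain with the same marginals as AM. We show that its kernel is very close to an explicit kernel that is reversible for $\pi_{\delta_n}$ and mixes quickly. ∎

## 5 Comparison with Existing Works

The closest work is Vihola (2011). His one-dimensional argument also uses the fact that a chain with a small proposal spreads like a random walk. Theorem 1 makes this quantitative in all directions at once, while the eigenvectors are moving.

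The freezing argument of Roberts & Rosenthal (2007) bounds the effect of adaptation from above. We use freezing to rule out rare events, and then compute the first-order effect. This gives a matching lower bound. To our knowledge, the exponent $5/2$ and the limit $\pi_{\delta_n}$ have not appeared before.

Hird et al. (2026) cover non-Gaussian targets, for schemes that learn a preconditioner and then apply it. Corollaries 1 and 2 show that, for AM, such a two-phase scheme and continual adaptation have different exponents in the dimension.

Several tools are borrowed:

- The mixing bound for fixed kernels is from Andrieu et al. (2024), and the Gaussian limit of the energy increment is from Roberts et al. (1997).
- The log-determinant inequality goes back to Lai & Wei (1982). Spectral potentials for sample covariances appear in Srivastava & Vershynin (2013).
- Lemma 4 replaces an adaptive quantity by a lagged surrogate and then solves a self-bounding quadratic inequality. This technique is used for adaptive step sizes by Zhang et al. (2025).
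- Averaging over the past is the discrete form of the Markovian projection of Gyöngy (1986).

## 6 Conclusion

On a high-dimensional Gaussian target, AM finds an efficient proposal in $\tilde O(d^2)$ steps but needs order $d^{5/2}$ steps to sample accurately. On the latter time scale, it samples the target at inverse temperature $1+d^2/(hn)$. Our results are asymptotic in $d$, hold up to a stretched-exponential horizon, and use the Gaussian form of the target. The sharp exponent for general log-concave targets remains open.

## Appendix A: Conventions and One-Step Estimates

The algorithm commutes in law with invertible affine maps, so we take $\pi=N(0,I)$.

Positive constants $c,C$ depend only on $\ell$ and $B$. Since $\Lambda\ge\log^2d$, we may assume that $\Lambda$ exceeds any such constant. We write $f\prec g$, or $f=O_\prec(g)$, if $|f|\le\Lambda^{C'}g$ for an absolute constant $C'$. Only finitely many exponents occur, and we choose $c_0$ so that all these powers of $\Lambda$ are at most $d^{1/100}$.

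An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\Lambda}$. An intersection of $(dN)^{O(1)}$ such events also holds w.o.p.

Let $\mathcal F_n$ be generated by the proposals and decisions of steps $1,\dots,n-1$. Put $Z_1=0$ and
$$V_n=nS_n,\quad A_n=\theta S_n,\quad \Delta_n=X_{n+1}-X_n,\quad u_n=|X_n|^2,\quad \sigma_n^2=X_n^\top A_nX_n.$$
The recursions give $M_n=\frac1n\sum_{k\le n}X_k$ and $X_n-M_n=(1-\frac1n)Z_n$, as well as
$$V_n=S_1+\sum_{k\le n}Z_kZ_k^\top,\qquad \sum_{k\le n}(X_k-M_n)(X_k-M_n)^\top=\sum_{k\le n}\big(1-\tfrac1k\big)Z_kZ_k^\top. \tag{1}$$

For $x\sim\pi$, a vector $v$, a symmetric matrix $H$ and $y\ge1$, each of the standard bounds
$$|v^\top x|\le\sqrt{2y}\,|v|,\qquad |x^\top Hx-\operatorname{tr}H|\le4y\|H\|_F \tag{2}$$
fails with probability at most $2e^{-y}$. Also, $\pi(|x|^2>2d)\le e^{-d/8}$.

Consider one Metropolis step $\Delta$ from $x$, with proposal $\eta\sim N(0,A)$ and $\operatorname{tr}A\le a$. It is accepted with probability $\alpha=\min(1,e^{-D})$, where $D=x^\top\eta+|\eta|^2/2$. By symmetry and Markov's inequality,
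$$G=\{\eta: x^\top\eta\le0,\ |\eta|^2\le4a\}\quad\text{has probability at least }1/4. \tag{3}$$

**Lemma 1.** *With $\sigma^2=x^\top Ax$, the following hold.*

1. *$\mathbb E\Delta=-A(wx+r)$, where $w=\mathbb E[e^{-D};D>0]\in[0,1]$ and $|v^\top r|\le(v^\top Av)^{1/2}$ for all $v$.*
2. *The variable $v^\top(\Delta-\mathbb E\Delta)$ is sub-Gaussian with variance proxy $Cv^\top Av$. Its variance is at least $2^{-9}e^{-2a}v^\top Av$.*
3. *$\mathbb E\exp((|x+\Delta|^2-|x|^2)/4)\le2$. This expectation is at most $1$ if $\sigma\ge\sigma_0$, where $\sigma_0$ depends only on $a$.*

*Proof.* (1) Gaussian integration by parts gives $\mathbb E[\eta\alpha]=-A\,\mathbb E[(x+\eta)e^{-D};D>0]$. Take $r=\mathbb E[\eta e^{-D};D>0]$.

(2) The first claim follows from $|v^\top\Delta|\le|v^\top\eta|$. For any $y$, the event $|v^\top\eta-y|\le(v^\top Av)^{1/2}/8$ has probability at most $1/8$. On $G$ we have $\alpha\ge e^{-2a}$. Hence $\mathbb E(v^\top\Delta-y)^2\ge\frac18\cdot\frac1{64}e^{-2a}v^\top Av$.

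(3) The expectation equals $\mathbb E[\alpha e^{D/2}+1-\alpha]$, which is at most $\mathbb Ee^{-|D|/2}+\mathbb P(D>0)$. The variable $D/\sigma$ is within $a/(2\sigma)$ of a standard normal in $L^1$. So this bound tends to $1/2$ as $\sigma\to\infty$, uniformly in $x$, $A$ and $d$. ∎

**The stopping time.** Set
$$J=41\cdot10^4\ell^2,\qquad K=\max\{100B,\ 32e^J/\ell^2\},\qquad a=3\ell^2K,$$
$$N_0=\lceil\Lambda^{16}d^2\rceil,\qquad N_1=\lceil\Lambda^{21}d^2\rceil,\qquad \tau=\lceil\Lambda^8d\rceil.$$
Let $T$ be the first $n\le N$ at which one of the following fails, with $T=N+1$ if there is none.

- **(G1)** $m_n:=\max_{k\le n}\frac1k\sum_{j\le k}u_j\le Kd$.
- **(G2)** $u_n\le\Lambda^7d$.
- **(G3)** $\Psi_n:=Z_n^\top V_n^{-1}Z_n\le\bar\Psi_n:=\Lambda(n^{-1/2}+d^{-1/2}n^{-1/4})$.
- **(G4)** $S_n\succeq I/(3\Lambda)$ if $n\ge N_0$.

All four hold at $n=1$. We always have $\Psi_n<1$ and $|M_n|^2\le m_n$. For $n<T$, these conditions and (1) give
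$$\operatorname{tr}S_n\le3Kd,\qquad \operatorname{tr}A_n\le a,\qquad |M_n|^2\le Kd,\qquad |Z_n|^2\le4\Lambda^7d. \tag{4}$$

## Appendix B: Lemmas on Frozen Chains

We use the following Gaussian case of the close-coupling mixing bound of Andrieu et al. (2024, Section 3).

> Let $P$ be a positive Markov kernel that is reversible for $\pi_\delta$, with $0\le\delta\le1$. Suppose that $\|P(x,\cdot)-P(y,\cdot)\|_{TV}\le1-\varepsilon$ whenever $|x-y|\le r$, where $r\le1$. Let $u,v\ge2$. If $\chi^2(\nu\|\pi_\delta)\le e^u$, then $\chi^2(\nu P^k\|\pi_\delta)\le e^{-v}$ for all $k\ge C'\varepsilon^{-2}(u+r^{-2}(\log u+v))$, where $C'$ is absolute.

**Lemma 2.** *Let $S\succeq I/(3\Lambda)$, $\theta\operatorname{tr}S\le a$ and $0\le\delta\le1$. Let $q$ be the density of $N(0,\theta S)$. Let $P$ be a Markov kernel that moves from $x$ to $y$ with density*
$$q(y-x)\,g(x,y)\min\{1,\pi_\delta(y)/\pi_\delta(x)\}$$
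*and otherwise stays at $x$, where $g$ is symmetric and $\frac12\le g\le2$. If $|x|^2\le\Lambda^7d$, $k\ge\tau$ and $0\le f\le1$, then*
$$|P^kf(x)-\pi_\delta f|\le e^{-\Lambda}\sqrt{\pi_\delta f}+e^{-\Lambda d}.$$
*In particular,*
$$P^kf(x)\le2\sqrt{\pi_\delta f}+e^{-\Lambda d}. \tag{5}$$

*Proof.* The kernel is reversible for $\pi_\delta$. By (3), the Metropolis acceptance rate for $\pi_\delta$ is at least $\alpha_0=e^{-4a}/4$ everywhere.

If $\pi_\delta(x)\le\pi_\delta(y)$, the common mass of $P(x,\cdot)$ and $P(y,\cdot)$ is at least
$$\frac12\int\min\{q(z-x),q(z-y)\}\min\Big\{1,\frac{\pi_\delta(z)}{\pi_\delta(y)}\Big\}dz\ \ge\ \frac12\Big(\alpha_0-\frac{|x-y|}{2}\sqrt{\frac{3\Lambda}{\theta}}\Big).$$
So the positive kernel $P^2$ satisfies the cited hypothesis with $\varepsilon=\alpha_0/4$ and $r^{-2}\le C\Lambda d$.

With probability at least $1-e^{-\Lambda d}$, the chain moves within its first $\tau/2$ steps. The destination of the first move is independent of its time. Its density relative to $\pi_\delta$ is at most $4\sup q/(\alpha_0\pi_\delta(x))\le e^{2\Lambda^7d}$. The cited bound reduces the $\chi^2$-divergence to $e^{-2\Lambda}$ in $C\Lambda^7d\le\tau/2$ further steps. Cauchy–Schwarz finishes the proof. ∎

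Let $\mathbb Q_t$ be the law of the process that uses the proposal covariance $A_t$ at all steps from $t$ on. Under $\mathbb Q_t$, we still compute $M_k$, $S_k$ and $T$ from the path. Put $\mathcal K_n=\Lambda^{41}d^5/n^2$.

**Lemma 3.** *Let $N_1\le n\le N$.*

1. *If $n-4\tau\le t<n$ and the event $\mathcal E\in\mathcal F_n$ is contained in $\{T\ge n\}$, then $\mathbb P(\mathcal E|\mathcal F_t)^2\le e^{\mathcal K_n}\mathbb Q_t(\mathcal E|\mathcal F_t)$.*
2. *If the set $F\subset\mathbb R^d$ is determined by $\mathcal F_{n-\tau}$ and $\pi(F)\le e^{-2\mathcal K_n-4\Lambda}$, then $\mathbb P(X_n\in F,\ T\ge n)\le2e^{-\Lambda}$.*

*Proof.* For $t\le k\le n$ with $k<T$, (4) gives
$$\|S_k-S_t\|_1\le C\Lambda^{15}d^2/n. \tag{6}$$
By (G4), the matrix $E_k=S_t^{-1/2}S_kS_t^{-1/2}-I$ has $\|E_k\|_F\le C\Lambda^{16}d^2/n\le\frac12$.

When $\|E\|_F\le\frac12$, the likelihood ratio of $N(0,I+E)$ to $N(0,I)$ has second moment $\det(I-E^2)^{-1/2}\le e^{\|E\|_F^2}$. Multiply these ratios over the proposals with $t\le k<\min(n,T)$. Under $\mathbb Q_t$, the product has conditional second moment at most $\exp(C\tau\Lambda^{32}d^4/n^2)\le e^{\mathcal K_n}$. Cauchy–Schwarz gives part 1.

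Part 2 follows from part 1 with $t=n-\tau$, from (5), and from $\mathcal K_n\le d/\Lambda$. ∎

## Appendix C: Formal Version of Theorem 1 and Its Proof

**Theorem 1.** *Under Assumptions 1–3, $\mathbb P(T\le N)\le e^{-c\Lambda}$. Thus, w.o.p., (G1)–(G4) and (4) hold for all $n\le N$.*

*Proof.* We show that, w.o.p., each condition holds for every $n\le\min(T,N)$. This forces $T>N$. Unless stated otherwise, martingales are stopped at $T$.

**Step 1: condition (G3).** Let $k<T$ and $\Psi_k'=Z_{k+1}^\top V_k^{-1}Z_{k+1}$. Since $Z_{k+1}=X_k-M_k+\Delta_k$,
$$\Psi_k'\le\Psi_k+2(X_k-M_k)^\top V_k^{-1}\Delta_k+\eta_k^\top V_k^{-1}\eta_k .$$
The last term is $\theta/k$ times a $\chi^2_d$ variable, so it is at most $C/k$ w.o.p. By Lemma 1 and (4), the conditional mean of the middle term is
$$-\frac{2\theta}{k}(X_k-M_k)^\top(w_kX_k+r_k)\le\frac{2\theta}{k}\Big(\frac{|M_k|^2}{4}+\sqrt a\,|Z_k|\Big)\le\frac Ck .$$
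Its centered part $\zeta_k$ has variance proxy $C/(dk)$.

Fix $n\ge2$ and put $\varrho=(1+n^{-1/2})^{-2}$. The Sherman–Morrison formula gives $\Psi_{k+1}=\Psi'_k/(1+\Psi'_k)$. Bounding this concave function by its tangent at $n^{-1/2}$ gives $\Psi_{k+1}\le\varrho(\Psi_k'+1/n)$.

Iterate from $k=\lfloor n/2\rfloor$, using $\varrho^{n/2}\le n^{-1/2}$ and $\sum_{j\ge1}\varrho^j\le\sqrt n$. By Azuma's inequality, w.o.p. on $\{n\le T\}$,
$$\Psi_n\le Cn^{-1/2}+\sum_{k=\lfloor n/2\rfloor}^{n-1}\varrho^{n-k}\zeta_k\le Cn^{-1/2}+C\sqrt\Lambda\,d^{-1/2}n^{-1/4}\le\bar\Psi_n .$$

**Step 2: condition (G2), and (G1) at early times.** Let $\gamma_n=2\sigma_0(n\bar\Psi_n/\theta)^{1/2}$ for $n\le N_0$, and $\gamma_n=\gamma_{N_0}$ afterwards. This sequence is nondecreasing, and $\gamma_{N_0}$ is of order $\Lambda^{13/2}d$.

Suppose that $n<T$ and $u_n\ge m_n+\gamma_n$. Then $\sigma_n\ge\sigma_0$. For $n\le N_0$, this follows from
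$$\frac{\gamma_n}2\le\frac{u_n-|M_n|^2}{2}\le X_n^\top(X_n-M_n)\le\sigma_n\Big(\frac{n\Psi_n}{\theta}\Big)^{1/2}.$$
For $n>N_0$, it follows from $\sigma_n^2\ge\theta u_n/(3\Lambda)$.

By Lemma 1(3), the variable $U_n=e^{(u_n-m_n-\gamma_n)/4}\mathbf 1_{T\ge n}$ therefore satisfies $\mathbb E[U_{n+1}|\mathcal F_n]\le U_n+2$. Markov's inequality gives, w.o.p.,
$$u_n\le m_n+\gamma_n+\Lambda\qquad\text{for all }n\le\min(T,N).$$
If $m_n>m_{n-1}$, then $nm_n\le(n-1)m_{n-1}+u_n$. So in all cases
$$m_n\le m_{n-1}+\frac{\gamma_n+\Lambda}{n-1}.$$
It follows that $u_n\le Kd+2(\gamma_n+\Lambda)\le\Lambda^7d$, which is (G2).

Let $n_*=\lceil d^{3/2}\rceil$. For $n\le n_*$ we have $\gamma_n\prec d^{7/8}$. Summing the last display gives
$$m_n,\ u_n\le2Bd\qquad\text{for }n\le\min(T,n_*). \tag{7}$$

**Step 3: condition (G1).** For $N_1<n\le\min(T,N)$, Lemma 3(2) gives $u_n\le2d$ w.o.p. So (G1) cannot fail first at such a time.

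Now fix $n\in(n_*,N_1]$. Work on the event of Step 2, and suppose that $T=n$ and $\sum_{k\le n}u_k>Kdn$. The weights $y_k=(u_k/d-K/2)_+$ then satisfy
$$Kn/3\le\sum_{k<n}y_k\le Kn .$$

Put $\lambda=10^{-4}Kn$ and $q_k=Z_k^\top(V_k+\lambda I)^{-1}Z_k$. Since $\det(V_{k-1}+\lambda I)=(1-q_k)\det(V_k+\lambda I)$, telescoping and (4) give
$$\sum_{k<n}q_k\le d\log(1+3\cdot10^4).$$
Call $k<n$ *active* if $y_k>0$ and $\lambda q_k\le u_k/64$. The other times have total weight at most $64\lambda\sum_k q_k/d\le Kn/6$. So the active times have total weight at least $Kn/6$.

*Claim.* At every active time, $\mathbb P(D_k\le-a\,|\,\mathcal F_k)\ge e^{-J}/16$.

If $\sigma_k>\Lambda$, this probability is at least $\Phi(-3a/\Lambda)-\frac14\ge\frac1{16}$. So assume $\sigma_k\le\Lambda$. By (7), we have $k>n_*$. By (1), $V_k\succeq n_*(M_k-M_{n_*})(M_k-M_{n_*})^\top$, and hence
$$|X_k^\top(M_k-M_{n_*})|\le\sigma_k\Big(\frac{k}{\theta n_*}\Big)^{1/2}\prec d^{3/4}.$$
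Using (7) and $u_k>Kd/2\ge50Bd$, we obtain
$$X_k^\top Z_k\ge u_k-\sqrt{2Bdu_k}-d\ge5u_k/8,\qquad |Z_k|\le3\sqrt{u_k}.$$

Let $z=V_k(V_k+\lambda I)^{-1}Z_k$. Then $|z-Z_k|^2\le\lambda q_k\le u_k/64$, so $X_k^\top z\ge u_k/2$. Also $|z|\le|Z_k|$ and $z^\top V_k^{-1}z\le q_k$. The vector $b=-12az/u_k$ therefore satisfies
$$X_k^\top b\le-6a,\qquad |b|\le\sqrt a,\qquad b^\top A_k^{-1}b\le\frac{144a^2n}{64\,\theta\lambda u_k}\le J.$$
For $\eta\in G+b$, with $G$ as in (3), we have $D\le-6a+9a/2\le-a$. Cauchy–Schwarz for the Gaussian shift gives $\mathbb P(\eta\in G+b)\ge e^{-J}\mathbb P(\eta\in G)^2$. This proves the claim.

Let $\Gamma_k$ be $u_{k+1}-u_k$ clipped to $[-2a,\Lambda]$. Since $2De^{-D}\le1$, its conditional mean is always at most $1$. At active times, it is at most $1-2ae^{-J}/16\le1-12$. Also, $y_k\le\Lambda^7$ for $k<T$. Azuma's inequality gives, w.o.p.,
$$\sum_{k<n}y_k\Gamma_k\le Kn-12\cdot\frac{Kn}6+\Lambda^9\sqrt n\le-\frac{Kn}2 .$$
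By Lemma 1(3), w.o.p. every increment $u_{k+1}-u_k$ is at most $\Lambda$. Then $y_{k+1}^2\le(y_k+\Gamma_k/d)^2$. Since $y_1=0$, we get
$$y_n^2\le-Kn/d+n\Lambda^2/d^2<0,$$
a contradiction.

**Step 4: condition (G4).** Put $p=\lceil\Lambda\rceil$ and $\tau_0=2\lceil\Lambda d\rceil$. Consider a window $(t,t+\tau_0]$ with $t\ge N_0/4$.

We have $V_{k-1}\succeq(1-\Psi_k)V_k$ and $\tau_0\bar\Psi_t\le C\Lambda^{-2}$. Therefore
$$V_t\preceq V_k\preceq(1+1/p)V_t\qquad\text{for }t\le k\le t+\tau_0,\ k<T. \tag{8}$$

Condition on $\mathcal F_t$, with $T>t$. Let $v$ be a unit eigenvector of $S_t$ with eigenvalue $s\le1/\Lambda$. Choose its sign so that $v^\top M_t\le0$. Write
$$Y_k=v^\top Z_k,\qquad \bar Y^2=\frac1{\tau_0}\sum_{k=t+1}^{t+\tau_0}Y_k^2 .$$
For $k$ in the window,
$$A_kv=\frac\theta k\Big(tsv+\sum_{j=t+1}^kY_jZ_j\Big),\qquad v^\top X_k=v^\top M_t+Y_k+\sum_{j=t+1}^{k-1}\frac{Y_j}j .$$
Let $\zeta_k$ be the centered part of $v^\top\Delta_k$. Lemma 1(1) gives
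$$Y_{k+1}-Y_k=\zeta_k-\frac{\theta ts}{k}w_kv^\top M_t-e_k\ \ge\ \zeta_k-e_k,$$
where
$$e_k=\frac{Y_k}k+\frac{\theta ts}k\Big(w_kY_k+w_k\sum_{j=t+1}^{k-1}\frac{Y_j}j+v^\top r_k\Big)+\frac\theta k\sum_{j=t+1}^kY_jZ_j^\top(w_kX_k+r_k).$$

On $\{T>t+\tau_0\}$, we have $|v^\top r_k|\le\sqrt{2\theta s}$ and $|Z_j^\top(w_kX_k+r_k)|\le C\Lambda^7d$. Moreover, $\tau_0\theta s\le C$ and $\tau_0^2\Lambda^7\le t$. Hence
$$\sum_{t<k<t+\tau_0}|e_k|\le C\bar Y+C\sqrt{\theta s}.$$
On the same event, summing and averaging gives
$$\Xi:=\frac2{\tau_0}\sum_{j=t+1}^{t+\tau_0/2}\ \sum_{k=j}^{j+\tau_0/2-1}\zeta_k\ \le\ C\bar Y+C\sqrt{\theta s}.$$

For $k\ge T$, redefine the $\zeta_k$ as independent $N(0,\theta s)$ variables. By (8) and Lemma 1(2), $\Xi$ has mean zero, variance at least $c\tau_0\theta s$, and fourth moment at most $C(\tau_0\theta s)^2$. Hölder's inequality gives $\mathbb E\Xi_+=\frac12\mathbb E|\Xi|\ge c\sqrt{\tau_0\theta s}$. By the Paley–Zygmund inequality, there is thus an event $\mathcal E_v$, of conditional probability at least $c$, such that
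$$\frac{v^\top(V_{t+\tau_0}-V_t)v}{v^\top V_tv}=\frac{\tau_0\bar Y^2}{ts}\ge\frac{c\Lambda\tau_0}t\qquad\text{on }\mathcal E_v\cap\{T>t+\tau_0\}. \tag{9}$$

Let $E=V_t^{-1/2}(V_{t+\tau_0}-V_t)V_t^{-1/2}$. On $\{T>t+\tau_0\}$, (8) implies $(I+E)^{-p}\preceq I-pE/2$. We use the Lieb–Thirring inequality $\operatorname{tr}(FHF)^p\le\operatorname{tr}(F^pH^pF^p)$ for $F,H\succeq0$. It gives
$$\operatorname{tr}V_{t+\tau_0}^{-p}\le\operatorname{tr}\big(V_t^{-p}(I-pE/2)\big).$$

Expand the right side in an eigenbasis of $V_t$ and apply (9). Eigenvalues of $S_t$ above $1/\Lambda$ contribute at most $d\Lambda^p$ to $\operatorname{tr}S_t^{-p}$. Put $\phi_t=\mathbb E[\operatorname{tr}S_t^{-p};T>t]$ and $\epsilon_t=c\Lambda p\tau_0/t$, with $c$ small enough. We obtain
$$\phi_{t+\tau_0}\le\Big(1+\frac{2p\tau_0}t\Big)\big[(1-2\epsilon_t)\phi_t+2\epsilon_td\Lambda^p\big]\le(1-\epsilon_t)\phi_t+4\epsilon_td\Lambda^p .$$

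Iterate on the grid with spacing $\tau_0$ that starts at $\lceil N_0/4\rceil$. At the start, $\phi\le d(\kappa N)^p$. By any grid time $t\ge N_0-\tau_0$, the preceding $\epsilon$'s sum to at least $c\Lambda p\ge p\log(\kappa N)$. Hence $\phi_t\le5d\Lambda^p$.

By Markov's inequality, w.o.p. $S_t\succeq I/(e\Lambda)$ at all such grid times with $t<T$. For $N_0\le n\le T$, take the last grid time $t<n$. Then $S_n\succeq(t/n)S_t\succeq I/(3\Lambda)$. ∎

Corollary 1 follows from Theorem 1 and Lemma 2 with $\delta=0$ and $g=1$.

## Appendix D: Lemmas for Theorem 2

Call a matrix $S$ *regular* if
$$S\succeq I/(3\Lambda)\qquad\text{and}\qquad\|S-I\|_1\prec d^{3/4}.$$
Call a point $x$ *typical for $S$* if
$$|x|^2-d\prec\sqrt d\qquad\text{and}\qquad x^\top|S-I|x\prec d^{3/4},$$
where $|S-I|$ is the matrix absolute value. The powers of $\Lambda$ in each conclusion below depend on those in its hypotheses.

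For such $S$ and $x$, with $\eta\sim N(0,\theta S)$, (2) gives
$$\sigma^2-\ell^2\prec d^{-1/4},\qquad |\eta|^2-\ell^2\prec d^{-1/4}. \tag{10}$$
The second bound holds both w.o.p. and in $L^4$.

**Lemma 4.** *With overwhelming probability, $|M_n|\prec1$ and $S_n$ is regular for all $d^{5/2}/(2\Lambda)\le n\le N$.*

*Proof.* Let $R_k=1+d^{5/2}/k$. For $k\ge N_1$, let the vector $v$ and the symmetric matrix $H$ be $\mathcal F_{k-\tau}$-measurable. By Theorem 1, Lemma 3(2) and (2), w.o.p.,
$$v^\top X_k\prec R_k|v|,\qquad X_k^\top HX_k-\operatorname{tr}H\prec R_k^2\|H\|_F,\qquad |HX_k|\prec R_k\|H\|_F. \tag{11}$$
The third bound follows by applying the second to $H^2$.

*The mean.* Put $G_k=kM_k$. Since $|G_{k-1}-G_{k-\tau}|\prec d^{3/2}$, (11) gives
$$|G_k|^2-|G_{k-1}|^2\prec R_k|G_{k-\tau}|+d^2 .$$
For $k\le N_1$ we have $|G_k|\prec d^{5/2}$. So for $n\ge N_1$, the maximum $g=\max_{k\le n}|G_k|$ satisfies
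$$g^2\prec d^5+g(n+d^{5/2})+nd^2.$$
Solving this inequality gives $|M_n|\prec R_n$.

*The covariance.* Put $N_2=\lceil d^{9/4}\rceil$ and $H_k=\sum_{N_2<j\le k}(Z_jZ_j^\top-I)$. Each summand has Frobenius norm $\prec d$. Using $Z_k=X_k-M_{k-1}$, the bound on the mean, and (11), we get for $k>N_2$
$$\|H_k\|_F^2-\|H_{k-1}\|_F^2=2\big(Z_k^\top H_{k-\tau}Z_k-\operatorname{tr}H_{k-\tau}\big)+O_\prec(d^3)\prec R_k^2\|H_{k-\tau}\|_F+d^3 .$$
Now $\sum_{N_2<k\le n}R_k^2\le2n+2d^{11/4}$. The same quadratic argument gives
$$\|H_n\|_F\prec n+d^{11/4}+\sqrt{nd^3}\prec nd^{1/4}$$
in the stated range of $n$. Finally,
$$n\|S_n-I\|_1\le\sqrt d\,\|H_n\|_F+\operatorname{tr}V_{N_2}+N_2d\prec nd^{3/4}. \qquad∎$$

Let $w_*=\Phi(-\ell/2)$ and $\rho=1-w_*\theta=1-h/(2d)$. Write $P_S$ for the Metropolis kernel for $\pi$ with proposal covariance $\theta S$.

**Lemma 5.** *Let $S$ be regular and $0\le i\le3\tau$. For a large enough absolute constant $C'$, the function*
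$$\beta_i(x)=\sup_{H}P_S^i\Big(x,\big\{y:\ |y^\top Hy-\rho^{2i}x^\top Hx|>\Lambda^{C'}d^{7/8}\big\}\Big)$$
*satisfies $\pi\beta_i\le e^{-\Lambda^{44}}$. The supremum is over symmetric $H$ with $\|H\|_F\le1$.*

*Proof.* The supremum can be restricted to a countable dense set, so $\beta_i$ is measurable. Put $A=\theta S$ and $F=I-w_*A$. Regularity gives $\|A\|\le1$.

At a typical point, (10) shows that $D$ is within Kolmogorov distance $O_\prec(d^{-1/4})$ of $N(\ell^2/2,\ell^2)$. The function $e^{-y}\mathbf 1_{y>0}$ has bounded variation, and its mean under this normal law is $w_*$. Thus $w-w_*\prec d^{-1/4}$ in Lemma 1.

Let $x_0,x_1,\dots$ be a chain with kernel $P_S$ and centered increments $\zeta_k$. Lemma 1 gives
$$x_i=F^ix_0+\Xi-\sum_{k<i}F^{i-1-k}A\big((w_k-w_*)x_k+r_k\big),\qquad \Xi=\sum_{k<i}F^{i-1-k}\zeta_k .$$
We have $\|F^jA\|\le1/(w_*(j+1))$. So if $x_0,\dots,x_i$ are typical, the subtracted sum has norm $\prec d^{1/4}$.

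For each eigenvalue $s$ of $S$, the corresponding eigenvalue of $F^i-\rho^iI$ has absolute value at most $\min(1,i\theta|s-1|)$. Hence
$$\|F^i-\rho^iI\|_F^2\le i\theta\|S-I\|_1\prec d^{3/4}.$$

If $x_0\sim\pi$, then every $x_k\sim\pi$. By (2), outside an event of probability $\frac12e^{-\Lambda^{44}}$, all the $x_k$ are typical and $|(F^i-\rho^iI)x_0|\prec d^{3/8}$. This event does not depend on $H$.

From any starting point and for any unit vector $v$, the variable $v^\top\Xi$ has variance proxy $C\sum_jv^\top F^{2j}Av\le C$. Apply this to the eigenvectors of $H$. It gives $|H\Xi|\prec1$, except with probability $\frac12e^{-\Lambda^{44}}$, uniformly in $H$ and $x_0$.

Outside these two events,
$$x_i^\top Hx_i-\rho^{2i}x_0^\top Hx_0=(x_i+\rho^ix_0)^\top H(x_i-\rho^ix_0)\prec\sqrt d\cdot d^{3/8}. \qquad∎$$

From now on, fix $n\in[d^{5/2}/\Lambda,N]$ and write $\delta=\delta_n$. Note that $\delta\prec d^{-1/2}$. Put
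$$t_0=n-4\tau,\qquad t_1=n-3\tau,\qquad \bar S=S_{t_1}+\frac\delta dX_{t_1}X_{t_1}^\top .$$
For $k\ge t_0$, let $\mathcal G_k\in\mathcal F_k$ be the event that $T>k$ and that the conclusions of Lemma 4 hold at time $t_0$. It holds w.o.p. By (6), $\bar S$ is regular on $\mathcal G_{t_1}$. For $n-\tau\le k<n$, define
$$W_k=\Big(S_k-\bar S-\frac\delta dX_kX_k^\top\Big)\mathbf 1_{\mathcal G_k}.$$
By (6) and (G2), we always have $\|W_k\|_F\prec\delta$. The next lemma shows that the conditional mean is much smaller.

**Lemma 6.** *With overwhelming probability, $\big\|\mathbb E[W_k\,|\,\mathcal F_{t_1},X_k]\big\|_F\prec\delta d^{-1/8}$.*

*Proof.* On $\mathcal G_k$ we have $\|S_{t_1}\|_F\prec d^{3/4}$, and $|M_j|\prec1$ for $t_0\le j\le k$. Each of the sums of $\rho^{2(j-t_1)}$ and $\rho^{2(k-j)}$ over $t_1<j\le k$ equals $d/h+O(1)$. Therefore, on $\mathcal G_k$ and up to an error $O_\prec(d^{7/4}/n)$ in Frobenius norm,
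$$W_k=\frac1n\sum_{j=t_1+1}^k\Big(X_jX_j^\top-\rho^{2(j-t_1)}X_{t_1}X_{t_1}^\top-\rho^{2(k-j)}X_kX_k^\top\Big). \tag{12}$$

Let $H(x)$ be the matrix $\mathbb E[W_k|\mathcal F_{t_1},X_k=x]$ divided by its Frobenius norm, and let it be zero if that norm vanishes. It is a measurable function of $x$ and the history up to $t_1$.

We show that each summand in (12) has inner product $\prec d^{7/8}$ with $H(X_k)$. We first work under $\mathbb Q_{t_0}$, conditionally on $\mathcal F_{t_0}$, and use Lemma 5 with $S=S_{t_0}$. All failure events are intersected with $\mathcal G_k$, so the starting points in (5) are admissible.

*Case $j\le k-\tau$.* Here $\rho^{2(k-j)}u_k\le1$, so the last term is negligible. Let $\mathcal E$ be the event
$$|X_j^\top H(X_k)X_j-\rho^{2(j-t_1)}X_{t_1}^\top H(X_k)X_{t_1}|>\Lambda^{C'}d^{7/8}.$$
Conditioning on $\mathcal F_j$ and applying (5) replaces $X_k$ by an independent sample from $\pi$. Jensen's inequality and Fubini's theorem then give
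$$\mathbb Q_{t_0}(\mathcal E\cap\mathcal G_k)\le2\big(\mathbb E_{\mathbb Q_{t_0}}\beta_{j-t_1}(X_{t_1})\big)^{1/2}+e^{-\Lambda d}.$$
Apply (5) again, from $t_0$ to $t_1$. By Lemma 5, the right side is at most $Ce^{-\Lambda^{44}/4}$.

*Case $j>k-\tau$.* Now $j\ge t_1+\tau$, so the middle term is negligible. Let $\mathcal E$ be the event
$$|X_j^\top H(X_k)X_j-\rho^{2(k-j)}X_k^\top H(X_k)X_k|>\Lambda^{C'}d^{7/8}.$$
Conditioning on $\mathcal F_{t_1}$ and applying (5) replaces $(X_j,X_k)$ by a stationary pair. By reversibility, the first member of that pair has conditional law $P_S^{k-j}(x,\cdot)$ given that the second equals $x$. Thus
$$\mathbb Q_{t_0}(\mathcal E\cap\mathcal G_k)\le2\sqrt{\pi\beta_{k-j}}+e^{-\Lambda d}\le Ce^{-\Lambda^{44}/4}.$$

Since $\mathcal K_k\le4\Lambda^{43}$, Lemma 3(1) transfers both estimates to $\mathbb P$. Summing over $j$ gives, w.o.p.,
$$\langle H(X_k),W_k\rangle\prec d^{15/8}/n\prec\delta d^{-1/8}.$$
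This inner product is always at most $1$. Its conditional expectation given $(\mathcal F_{t_1},X_k)$ is the norm in the statement. Markov's inequality for the conditional failure probability completes the proof. ∎

**The reference kernel.** Suppose that $\bar S$ is regular, and let $q$ be the density of $N(0,\theta\bar S)$. Define
$$g(D)=\exp\Big(\frac\delta{2\ell^2}\Big[\big(\min(|D|,\Lambda)+\ell^2/2\big)^2-\ell^2\Big]\Big).$$
Let $\tilde P$ move from $x$ to $x+\eta$ with density
$$q(\eta)\,g(D)\min\{1,e^{-(1+\delta)D}\},\qquad D=\tfrac12\big(|x+\eta|^2-|x|^2\big),$$
and otherwise stay at $x$.

We have $g=1+o(1)$ uniformly. For every $x$, symmetry and the bound on $|\eta|^2$ in (10) give $\mathbb P(D\ge\ell^2/4)\ge1/4$. So $\tilde P$ is a Markov kernel whose holding probability is at least some $c>0$. Since $g$ is even, $\tilde P$ has the form required by Lemma 2.

Write $d_H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ for the squared Hellinger distance.

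**Lemma 7.** *Let $\bar S$ be regular and let $x$ be typical for $\bar S$. Let $W$ be a random symmetric matrix with $\|W\|_F\prec\delta$ and $\|\mathbb EW\|_F\prec\delta d^{-1/8}$. Put $\hat S=\bar S+(\delta/d)xx^\top+W$. Then*
$$d_H\big(\mathbb EP_{\hat S}(x,\cdot),\ \tilde P(x,\cdot)\big)\prec\delta d^{-1/8}.$$

*Proof.* Write $\eta=(\theta\bar S)^{1/2}\xi$ with $\xi\sim N(0,I)$. All $L^2$ norms below are with respect to this law.

Let $L_E$ be the likelihood ratio of $N(0,I+E)$ to $N(0,I)$. Let $Q_E=\frac12(\xi^\top E\xi-\operatorname{tr}E)$. Direct computation gives
$$\|Q_E\|_2^2=\langle L_E,Q_E\rangle=\tfrac12\|E\|_F^2.$$
Hence, for $\|E\|_F\le\frac12$,
$$\|L_E-1-Q_E\|_2^2=\det(I-E^2)^{-1/2}-1-\tfrac12\|E\|_F^2\le C\|E\|_F^4 .$$
Take $E=\bar S^{-1/2}(\hat S-\bar S)\bar S^{-1/2}$, so that $\|E\|_F\prec\delta$. The averaged proposal has density $qf$, where $f=\mathbb EL_E$. Minkowski's inequality gives $\|f-1-Q_{\mathbb EE}\|_2\prec\delta^2$.

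By regularity and typicality,
$$|\bar S^{-1/2}x-\bar S^{1/2}x|^2\le3\Lambda\,x^\top|\bar S-I|x\prec d^{3/4}.$$
Thus $\mathbb EE$ is within $O_\prec(\delta d^{-1/8})$ of $(\delta/d)\bar S^{1/2}xx^\top\bar S^{1/2}$ in Frobenius norm. For the latter matrix, $Q$ equals $\frac{\delta}{2\ell^2}[(x^\top\eta)^2-\sigma^2]$. Using $x^\top\eta=D-|\eta|^2/2$ and (10), we conclude that
$$\Big\|f-1-\frac\delta{2\ell^2}\big[(D-\ell^2/2)^2-\ell^2\big]\Big\|_2\prec\delta d^{-1/8}. \tag{13}$$

The two kernels in the statement move with densities $q\alpha f$ and $q\alpha\omega$. Here $\alpha=\min(1,e^{-D})$ and $\omega=g(D)e^{-\delta D_+}\le2$. On the event $\{|D|\le\Lambda\}$, which holds w.o.p.,
$$\omega=\exp\Big(\frac\delta{2\ell^2}\big[(D-\ell^2/2)^2-\ell^2\big]\Big)\ge\frac12 .$$
So (13) gives $\|f-\omega\|_2\prec\delta d^{-1/8}$. It follows that
$$\|\sqrt f-\sqrt\omega\|_2^2\le2\|f-\omega\|_2^2+e^{-c\Lambda}\prec\delta^2d^{-1/4}.$$
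The holding probabilities differ by at most $\|f-\omega\|_2$, and that of $\tilde P$ is at least $c$. Their contribution to $d_H^2$ therefore obeys the same bound. ∎

## Appendix E: Formal Version of Theorem 2 and Its Proof

**Theorem 2.** *There is an absolute constant $C'$ such that, under Assumptions 1–3, for every $n\in[d^{5/2}/\Lambda,N]$,*
$$\|\mathcal L(X_n)-\pi_{\delta_n}\|_{TV}\le\frac{\Lambda^{C'}}{d^{1/8}}\cdot\frac{d^{5/2}}n\le d^{-1/10}\min\Big\{1,\frac{d^{5/2}}n\Big\}.$$

*Proof.* Condition on $\mathcal F_{t_1}$, on the event $\mathcal G_{t_1}$. Let $\nu_k$ be the conditional law of $X_k$.

For $n-\tau\le k<n$, let $\mathcal X_k$ be the set of points that are typical for $\bar S$ and at which the bound of Lemma 6 holds. By (11) and Lemma 6, $X_k\in\mathcal X_k$ w.o.p. Define
$$P_k'(x,\cdot)=\begin{cases}\mathbb E\big[P_{\bar S+(\delta/d)xx^\top+W_k}(x,\cdot)\,\big|\,\mathcal F_{t_1},X_k=x\big],&x\in\mathcal X_k,\\[2pt] \tilde P(x,\cdot),&x\notin\mathcal X_k.\end{cases}$$
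On $\mathcal G_k$, the matrix in the first line equals $S_k$. Therefore
$$\|\nu_{k+1}-\nu_kP_k'\|_{TV}\le\mathbb P(\mathcal G_k^c|\mathcal F_{t_1})+\nu_k(\mathcal X_k^c).$$
Markov kernels contract total variation. So the expected distance between $\nu_n$ and $\nu_{n-\tau}P'_{n-\tau}\cdots P'_{n-1}$ is at most $e^{-c\Lambda}$.

By Lemma 7, there is a deterministic $\iota\prec\delta d^{-1/8}$ such that $d_H(P_k'(x,\cdot),\tilde P(x,\cdot))\le\iota$ for all $x$ and $k$. Start two chains from $\nu_{n-\tau}$, one with the kernels $P_k'$ and one with $\tilde P$. Integrating one step at a time shows that their path laws have Hellinger affinity at least $(1-\iota^2/2)^\tau$. Hence
$$\|\nu_{n-\tau}P'_{n-\tau}\cdots P'_{n-1}-\nu_{n-\tau}\tilde P^\tau\|_{TV}\le\sqrt\tau\,\iota\prec d^{-1/8}\,\frac{d^{5/2}}n .$$

Finally, $u_{n-\tau}\le\Lambda^7d$ w.o.p. By Lemma 2, the expected distance between $\nu_{n-\tau}\tilde P^\tau$ and $\pi_\delta$ is at most $e^{-c\Lambda}$.

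Add these three bounds and $\mathbb P(\mathcal G_{t_1}^c)$, and use $e^{-c\Lambda}\le1/N$. This proves the first inequality. The second follows from $d^{5/2}/n\le\Lambda$ and the choice of $c_0$. ∎

**Proof of Corollary 2.** The density of $\pi_\delta$ exceeds that of $\pi$ exactly when $|x|^2<u_*$, where $u_*=d\log(1+\delta)/\delta$. Thus
$$\|\pi_\delta-\pi\|_{TV}=\mathbb P\big(u_*\le\chi^2_d\le(1+\delta)u_*\big).$$
After subtracting $d$ and dividing by $\sqrt{2d}$, the endpoints become $\pm(1+O(\delta))\,\delta\sqrt{d/8}$. The standardized $\chi_d^2$ density converges uniformly to the standard normal density. So the probability equals
$$(1+o(1))\big[2\Phi(\delta\sqrt{d/8})-1\big],$$
uniformly over our range of $n$.

Since $\delta_n\sqrt{d/8}=d^{5/2}/(\sqrt8hn)$, this quantity has order $\min\{1,d^{5/2}/n\}$. It therefore dominates the error in Theorem 2, which proves the first claim.

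The limiting expression decreases in $n$. Because $\Lambda\to\infty$ and $N\ge d^3$, our range eventually contains every fixed positive multiple of $d^{5/2}$. Solving for the point at which the expression equals $\varepsilon$ gives the formula for $t_{\rm mix}(\varepsilon)$. ∎
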